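# The Cost of the One-State Reduction for Markov Renewal Programs with Finitely Many Unknown Parameters

Claude

*Autonomous unpublished manuscript*

We study denumerable Markov renewal programs whose one-step laws are linear in $d$ unknown probabilities, with bounded reward rates, transition times at least 1, and cycle times having a bounded $p$th moment, $p\ge2$. For policies that learn only from the total reward and total time of each cycle, the minimax loss by time $t$ exceeds $\sqrt t$ by a power of $t$ if $p<2+d/2$, by a power of $\log t$ if $2+d/2<p<2+d$, and by only a constant factor if $p>2+d$. We find both powers.

## 1. Introduction

Fox and Rolph [3] control a Markov renewal program with unknown parameters by reducing it to a program with one state. At each visit to state 1 the decisionmaker selects a stationary policy, follows it until state 1 recurs, and records the total reward and total time of the cycle. Call any rule that makes its selections from these records, possibly at random, a *cycle-total policy*. Fox and Rolph construct one that attains the best gain rate, assuming among other things that the cycle totals have bounded variances.

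In their Section 4 they note that the reduction discards information. They expect a policy built on parameter estimates to converge faster, suggest infinite-state programs with finitely many unknown parameters as a place to look, and leave the matter open.

We settle the worst-case form of this comparison when the parameters enter linearly, rewards accrue at a bounded rate, and transitions last at least one unit. The lower bounds cover every cycle-total policy. Suppose there are $d$ parameters and only the second moment of the cycle time is bounded. A policy that estimates the parameters from directly observed events loses $O(\sqrt t)$ by time $t$. The best cycle-total policy loses $t^{(d+2)/(d+4)}$ in the worst case, up to logarithms. Higher moments close the gap in two steps, at orders $2+d/2$ and $2+d$.

Both thresholds come from the number of parameter values that a cycle of $k$ transitions can separate. It can separate about $k^{d/2}$ values by a wide margin, and about $k^d$ values by an exponentially small margin. Cycles of length about $k$ contribute at most order $k^{2-p}$ to the variance, and the two counts must be weighed against this factor.

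The closest work we know is by Zhuo, Gupta and Nagarajan [14]. They study finite episodic decision processes in which only the total reward of an episode is seen, and obtain a loss of order $\sqrt t$, up to logarithms, with a factor necessarily exponential in the episode length. Our constants do not depend on the numbers of states and actions, and it is the order in $t$ that changes. For observed transitions, control by substituting estimates was studied by Mandl [8], and Ayoub et al. [1] give square-root bounds for episodic models linear in their parameters.

The exponent $(d+2)/(d+4)$ also occurs for bandits with twice differentiable mean rewards (Liu, Wang and Singh [7]), and logarithmic penalties occur for Gaussian-kernel bandits (Scarlett, Bogunovic and Cevher [11]). The two resolutions of $k$ coin tosses appear in the work of Vinayak et al. [13] on binomial mixtures. Other borrowed methods are credited where they are used.

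## 2. The minimax loss

The state space is countable and the process starts in state 1. At each transition an *event* of type $m\in\{0,\dots,d\}$ occurs with probability $\theta_m$, independently of the past and of the action. Here $d\ge1$, and $\theta$ is an unknown point of the closed simplex $\Theta$. Given the state, action and type, the next state, the transition time and the reward have a known joint law. Rewards are paid at the ends of transitions.

A *program* consists of these known laws and a countable set $\Lambda$ of stationary policies, from which all selections are made. Let $U$ and $V$ be the reward and time of a state 1-to-state 1 cycle. Fix $p\ge2$ and $H$.

**Assumptions.**

1. Each transition lasts at least 1, and its reward lies between 0 and its duration.
2. $E^\delta_\theta V^p\le H$ for all $\delta\in\Lambda$ and $\theta\in\Theta$.

The recurrence assumption of [3] may be read with or without uniformity in the starting state. To cover both readings, we call a program *uniform* if the bound in Assumption 2 holds for the time to reach state 1 from every state. We take $H\ge H_0(p)$, a constant large enough to admit the programs of Section 3. The letters $c,C$ denote positive constants depending only on $d,p,H$, unless otherwise indicated.

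Put
$$v^\delta=E^\delta_\theta V,\qquad g^\delta=E^\delta_\theta U/v^\delta,\qquad g^*=\sup_{\delta\in\Lambda}g^\delta .$$
Then $1\le v^\delta\le H$ and $0\le g^\delta\le1$. If $R(t)$ is the reward received by time $t$, the *loss* is $tg^*-E_\theta R(t)$. Define
$$L(t)=\sup_{\text{programs}}\ \inf_{\text{cycle-total policies}}\ \sup_{\theta\in\Theta}\ \bigl[tg^*-E_\theta R(t)\bigr],$$
and define $L_u(t)\le L(t)$ by admitting only uniform programs. The policy knows everything except $\theta$.

Let $\gamma=(d+2)/(d+2p)$. We shall show that, for all large $t$,
$$ct^\gamma\le L(t)\le Ct^\gamma(\log t)^{(p-1)\gamma}\qquad\text{if } 2\le p<2+d/2, \tag{1}$$
$$c\le \frac{L(t)}{\sqrt{t(\log t)^{d+2-p}}}\le C\sqrt{\log\log t}\qquad\text{if } 2+d/2<p<2+d, \tag{2}$$
$$c\sqrt t\le L(t)\le C\sqrt t\qquad\text{if } p>2+d. \tag{3}$$
For $L_u$, the bounds in (2) hold throughout $2\le p<2+d$, and (3) is unchanged. In contrast, a policy that sees the type of the first event of each cycle can keep its loss below $C\sqrt t$ for every $p\ge2$. In the programs used for the lower bounds, that type can be read from the state.

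We pass from time to cycles as follows. Let $\delta_i$ be the policy used in cycle $i$, let $N\le\lceil t\rceil$ be the number of cycles begun before $t$, and put $\ell(\delta)=(g^*-g^\delta)v^\delta\ge0$. The quantities $tg^*-R(t)$ and $\sum_{i\le N}(g^*V_i-U_i)$ differ by at most $V_N$. The event $\{N\ge i\}$ is determined before cycle $i$, and $V_N^p\le\sum_{i\le\lceil t\rceil}V_i^p$. Hence
$$\Bigl|\,tg^*-ER(t)-E\sum_{i\le N}\ell(\delta_i)\Bigr|\le (H\lceil t\rceil)^{1/p}. \tag{4}$$

## 3. Proof of the lower bounds

In the programs of this section only state 1 offers a choice. Stationary policies are thus identified with actions $a$, and $\Lambda$ contains them all. The cycle totals have the following form.

- With probability $1-q_a$, we have $U=V/2$, and the conditional law of $V$ does not depend on $\theta$.
- With probability $q_a$, we have $V=2k_a+2$ and $U=V/2\pm k_a/2$. The sign has mean $F_a(\theta)$.

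The numbers $q_a$, $k_a$ and $v^a\le8$ do not depend on $\theta$, and
$$\Delta_a(\theta):=g^a-\tfrac12=\frac{q_ak_aF_a(\theta)}{2v^a}.$$
We begin with a version of the usual change-of-measure argument for bandits; compare Kleinberg [5].

**Lemma 1.** *Let $\theta^z$ run over $K$ points of $\Theta$ at which all $|F_a|\le1/2$. Suppose that, for some $\varepsilon>0$,*

(a) *at each point, some action has $\Delta_a\ge\varepsilon$;*

(b) *each action has $\Delta_a>\varepsilon/2$ at no more than $K/8$ of the points;*

(c) *$tq_a\sum_zF_a(\theta^z)^2\le K/32$ for every $a$.*

*Then every cycle-total policy has, at one of the points, a loss of at least*
$$\tfrac5{16}\varepsilon\lfloor t/64\rfloor-(H\lceil t\rceil)^{1/p}.$$

**Proof.** Let $n=\lfloor t/64\rfloor$, which we may assume positive. Let $P_z$ be the law of the first $n$ selections and cycle totals at $\theta^z$, and let $P_0$ be their law when all signs are fair. The Kullback–Leibler divergence of a fair sign from a sign with mean $F$ is $-\frac12\log(1-F^2)\le F^2$. By the chain rule and (c), the average over $z$ of $\mathrm{KL}(P_0\Vert P_z)$ is at most $1/32$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$.

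Let $W_z$ be the fraction of the $n$ cycles whose action has $\Delta_a(\theta^z)\le\varepsilon/2$. By (b), the average of $E_0W_z$ is at least $7/8$. Also,
$$P_z(N<n)\le P_z(V_1+\dots+V_n\ge t)\le 8n/t\le1/8.$$
So the average of $E_z[W_z;\,N\ge n]$ is at least $5/8$. By (a), each cycle counted in $W_z$ has $\ell\ge\varepsilon/2$ at $\theta^z$. Now apply (4). □

**The power of $t$.** Fix a large integer $k$ and put $q=k^{-p}$. All transitions last one unit, and pay $1/2$ unless otherwise specified. The first transition of a cycle leads to a state recording the action $a$ and the event type. The second returns to state 1 with probability $1-q$, and otherwise starts a *run*.

During the first $k$ transitions of a run, the state counts the numbers $X_1,\dots,X_d$ of events of types $1,\dots,d$. At the last of these transitions a coin is tossed. It shows heads with probability $3/4$ if $X$ lies in a set $Q_a$, and with probability $1/2$ otherwise. The next $k$ transitions all pay 1 after heads and all pay 0 after tails, and they end the cycle. Thus
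$$F_a(\theta)=\tfrac12P_\theta(X\in Q_a),\qquad EV^p\le2^p+4^p,\qquad 2\le v^a\le4,$$
$$qkF_a/8\le\Delta_a\le qkF_a/4. \tag{5}$$

Take $0<s\le1/(2d)$ and $0<b\le1$, and put $w=2\sqrt{dks}$. Pack the cube $[ks,(1+b)ks)^d$ with a grid of
$$K=\bigl\lfloor b\sqrt{ks}/(4\sqrt d)\bigr\rfloor^d$$
half-open cubes $Q_a$ of side $2w$, one for each action. Define $\theta^z\in\Theta$ by requiring $k(\theta^z_1,\dots,\theta^z_d)$ to be the center of $Q_z$.

At $\theta^z$ each $X_m$ has variance at most $2ks$. Chebyshev's inequality gives $P(X\notin Q_z)\le 2dks/w^2=1/2$, so $F_z(\theta^z)\ge1/4$. If the grid indices of $Q_a$ and $Q_z$ differ by $r\ge1$ in some coordinate, then $X\in Q_a$ requires that coordinate to deviate from its mean by at least $rw$. Since $rw\le ks$, Bernstein's inequality gives
$$F_a(\theta^z)\le\exp\{-r^2w^2/(5ks)\}\le e^{-r^2/2}.$$
Consequently
$$\sum_zF_a(\theta^z)^2\le B_0:=\sum_{r\ge0}(2r+1)^de^{-r^2}.$$

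Take $\varepsilon=k^{1-p}/32$. Condition (a) follows from (5). If $\Delta_a>\varepsilon/2$ then $F_a>1/16$, which happens at no more than $256B_0$ points, so (b) holds once $K$ is large. Condition (c) holds if
$$32B_0t\le k^pK. \tag{6}$$

Now set $s=1/(2d)$ and $b=1$, and let $k$ be the least power of 2 satisfying (6). Then $k$ has order $t^{1/(p+d/2)}$, so $\varepsilon t\ge ct^\gamma$. Since $\gamma>1/p$, Lemma 1 proves the lower bound in (1).

**One program for all times.** The preceding program is finite and depends on $t$. A single denumerable program does almost as much. Fix $0<\eta<1$ and define $b$ by $(1+b)^2=2^\eta$. For every $i\ge i_0$, offer at state 1 all the actions just constructed with
$$k_i=2^i,\qquad s_i=2^{-\eta i}.$$
We call these actions, and their parameter points, those of *scale $i$*. Assumption 2 holds as before. We must check that actions of one scale neither earn nor reveal much at the points of another.

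For a binomial variable with mean $\mu$, the tail beyond $x$ on the side away from $\mu$ has probability at most $\exp\{-x\chi(\mu/x)\}$, where $\chi(y)=y-1-\log y$. Apply this to $X_1$, for an action of scale $j$ at a point of scale $i\ne j$.

- If $j<i$, then $X\in Q_a$ requires $X_1\ge x=k_js_j$, while $\mu/x\le(1+b)^{-(i-j)}$.
- If $j>i$, it requires $X_1\le x=(1+b)k_js_j$, while $\mu/x\ge(1+b)^{j-i}$.

The function $u\mapsto\chi(e^u)$ is convex, nonnegative, and zero only at 0. In both cases, therefore,
$$F_a(\theta^z)\le\exp\{-c_\eta2^{(1-\eta)j}|i-j|\},\qquad c_\eta>0 .$$
Choose $i_0\ge1$ so that $s_{i_0}\le1/(2d)$ and $c_\eta2^{(1-\eta)j}\ge2(p+d)j$ for all $j\ge i_0$. Since $j|i-j|\ge i/2$, we obtain $F_a(\theta^z)\le k_i^{-p-d}$.

Given a large $t$, take the least scale $i$ satisfying (6), write $k=k_i$, and apply Lemma 1 to the $K\le k^d$ points of that scale. An action of any other scale has $\Delta_a\le k^{-p-d}\le\varepsilon/2$ at these points, and $q_a\sum_zF_a(\theta^z)^2\le k^{-p}$. So (a), (b) and (c) still hold. Now $K$ has order $k^{d'/2}$, where $d'=(1-\eta)d$. For all large $t$, every cycle-total policy therefore satisfies
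$$\sup_\theta\,[tg^*-E_\theta R(t)]\ge c'_\eta\, t^{(d'+2)/(d'+2p)} \tag{7}$$
with $c'_\eta>0$. The exponent tends to $\gamma$ as $\eta\to0$.

**The power of $\log t$.** We next construct a uniform program. Unless otherwise specified, a transition lasts one unit and pays $1/2$. The first transition is as before. The second has three possibilities.

- With probability $k^{-p}/2$ it returns to state 1, lasts $2k+1$, and pays $(2k+1)/2\pm k/2$ with a fair sign.
- With probability $1/2$ it starts a run.
- Otherwise it is an ordinary return to state 1.

A run records event types $m_1,\dots,m_k$ in $k$ transitions, but each of these transitions independently returns to state 1 with probability $1/2$. A run that survives all $k$ ends with one more transition to state 1. With probability $k^{-p}$, this last transition lasts $k$ and pays either $k$ or 0, with respective probabilities $\{1\pm y_a(m_1,\dots,m_k)\}/2$. The functions $y_a$, with $|y_a|\le1$, are chosen below.

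From any state, the time to reach state 1 is at most $3+G+(2k+1)I$. Here $G$ is dominated by a geometric variable with mean 2, and $I$ is an indicator with mean at most $k^{-p}$. The $p$th moment is thus bounded independently of $k$ and the state, and $v^a\le8$. The totals have the required form, with
$$q=\tfrac12k^{-p}(1+2^{-k}),\qquad F_a(\theta)=E_\theta y_a/(2^k+1).$$

Index both actions and points by vectors of $d+1$ nonnegative integers with sum $k$, and put $\theta^z=z/k$. Then $K=\binom{k+d}{d}$. Given $a$, assign the $k$ recorded events bijectively to the pairs $(m,i)$ with $0\le i<a_m$. Let $I_{mi}$ indicate that the event assigned to $(m,i)$ has type $m$. For $h>0$ put
$$y_a=h(2^k+1)\prod_{m=0}^d\frac1{a_m!}\prod_{i=0}^{a_m-1}(kI_{mi}-i).$$
By independence, $F_a$ is a multiple of a Lagrange interpolation polynomial:
$$F_a(\theta)=h\prod_m\binom{k\theta_m}{a_m}.$$
Hence $F_a(\theta^z)$ equals $h$ if $z=a$ and 0 otherwise. Moreover,
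$$|y_a|\le h(2^k+1)\frac{k^k}{\prod_m a_m!}\le h\{3e(d+1)\}^k .$$

Take $h=\{K/(32tq)\}^{1/2}$, which gives (c). If
$$7\le k\le\frac{\log t}{4\log\{3e(d+1)\}}$$
and $t$ is large, then $|y_a|\le1$, $h\le1/2$ and $K\ge8$. Conditions (a) and (b) hold with $\varepsilon=qkh/16$, and
$$\varepsilon t\ge c\sqrt{t\,k^{d+2-p}}.$$
For $2\le p<2+d$ take the largest permitted $k$, and for $p\ge2+d$ take $k=7$. In both cases the term $(H\lceil t\rceil)^{1/p}$ in Lemma 1 is of smaller order. This proves the lower bounds in (2) and (3) for $L_u$, and hence for $L$.

## 4. Proof of the upper bounds

The policy sorts cycles by length and estimates the contribution of each range of lengths separately. Short cycles may contribute much variance but depend on $\theta$ in few ways. Long cycles depend on $\theta$ in many ways but are rare.

Parametrize $\Theta$ by $\omega\in\mathbb R^d$:
$$\theta_m=\cos^2\omega_m\prod_{l<m}\sin^2\omega_l\quad(1\le m\le d),\qquad \theta_0=\prod_{l\le d}\sin^2\omega_l .$$
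A trigonometric polynomial has *order $R$* if its degree in each $\omega_l$ is at most $R$. The real ones form a space of dimension $(2R+1)^d$. The next lemma is a relative of the approximation of monomials by Newman and Rivlin [10].

**Lemma 2.** *Let $\varphi(\theta)=E_\theta\, y(m_1,\dots,m_k)$, where $|y|\le A$ and the $m_i$ are independent event types. For every integer $R\ge1$, the function $\varphi(\theta(\omega))$ is uniformly within $A(4k+1)^de^{-R^2/(8k)}$ of a real trigonometric polynomial of order $R$. For $R=2k$ the error can be taken to be zero.*

**Proof.** We have $\varphi=\sum y(m_1,\dots,m_k)\theta_{m_1}\cdots\theta_{m_k}$, which has order $2k$. Give one coordinate $\omega_l$ an imaginary part $u$. Since $|\cos\omega_l|^2+|\sin\omega_l|^2=\cosh2u$,
$$\sum_m|\theta_m|\le\cosh2u\le e^{2u^2},\qquad\text{and so}\qquad |\varphi|\le Ae^{2ku^2}.$$
Shift the contour of integration by $|u|=|\nu_l|/(4k)$ in the appropriate direction. The Fourier coefficient with index $\nu$ is then seen to have modulus at most $Ae^{-\nu_l^2/(8k)}$. Discard the terms having some $|\nu_l|>R$. There are at most $(4k+1)^d$ of them. □

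We now estimate the means of many policies by sampling a few. The design is of the kind studied by Kiefer and Wolfowitz [4], used as in Lattimore, Szepesvári and Weisz [6]. The estimator is a median-of-means test with a Vapnik–Chervonenkis bound, as in Depersin [2]. We need two published facts.

(A) Any $s$ real polynomials of degree at most $q$ in $n\ge2$ variables realize at most $(50qs)^n$ sign vectors ([9], Theorem 6.2.1).

(B) Suppose a class of events picks out at most $S$ subsets of any $2B$ points, where $B\ge32$. In $B$ independent identically distributed trials, the probability that some event's frequency differs from its probability by more than $1/4$ is at most $4Se^{-B/128}$ ([12], Theorem 2).

**Lemma 3.** *Let $Z$ be a function of $(U,V)$ with $E^\delta_\theta Z^2\le\sigma^2$ for all $\delta$ and $\theta$. Let $R\ge1$, $D=(2R+1)^d$, $\kappa>0$ and $0<\rho\le1/2$. Suppose each function $E^\delta_{\theta(\omega)}Z$ is uniformly within $\kappa/(50\sqrt D)$ of a known real trigonometric polynomial $\psi^\delta$ of order $R$. For every nonempty $\Lambda'\subset\Lambda$, an experiment of at most*
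$$CD(1+\sigma^2/\kappa^2)\log(R/\rho)$$
*cycles, using only policies in $\Lambda'$, estimates all the means $E^\delta_\theta Z$, $\delta\in\Lambda'$, simultaneously to within $\kappa$ with probability at least $1-\rho$.*

**Proof.** Increase $\sigma$ if necessary so that $\sigma\ge\kappa$. Put $r=\lceil2304D\sigma^2/\kappa^2\rceil$, so that $2D\le r\le2500D\sigma^2/\kappa^2$.

The coefficient vectors $f^\delta$ of the $\psi^\delta$, $\delta\in\Lambda'$, form a bounded set. Work in their span, which we may assume nonzero. Choose $\delta_1,\dots,\delta_r\in\Lambda'$, with repetitions allowed, so that the determinant of $\Gamma=\sum_if^{\delta_i}(f^{\delta_i})^T$ is within a factor $1+D/r$ of its supremum.

For $f=f^\delta$, put $x=f^T\Gamma^{-1}f$. Adding $f$ to the design multiplies the determinant by $1+x$. The numbers $(f^{\delta_i})^T(\Gamma+ff^T)^{-1}f^{\delta_i}$ sum to at most $D$, so some original vector can then be deleted at the cost of a factor no smaller than $1-D/r$. Thus $(1+x)(1-D/r)\le1+D/r$, which gives $x\le4D/r$. Writing $\mu(\omega)=(\psi^{\delta_i}(\omega))_{i\le r}$, we conclude from the Cauchy–Schwarz inequality that
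$$|\psi^\delta(\alpha)-\psi^\delta(\omega)|\le2\sqrt{D/r}\;\|\mu(\alpha)-\mu(\omega)\|\qquad(\delta\in\Lambda'). \tag{8}$$

Run the list $\delta_1,\dots,\delta_r$ a total of $B$ times. The observed values of $Z$ form independent vectors $Y_1,\dots,Y_B\in\mathbb R^r$. Call $\alpha\in\mathbb R^d$ *acceptable* if, for every $\beta\in\mathbb R^d$, more than half of these vectors satisfy
$$\langle Y-\mu(\alpha),\,\mu(\beta)-\mu(\alpha)\rangle^2\le36\sigma^2\|\mu(\beta)-\mu(\alpha)\|^2. \tag{9}$$
If $\alpha$ and $\beta$ are both acceptable, some $Y$ satisfies both (9) and its counterpart with $\alpha$ and $\beta$ exchanged. The two inner products sum to $\|\mu(\beta)-\mu(\alpha)\|^2$. Hence
$$\|\mu(\beta)-\mu(\alpha)\|\le12\sigma. \tag{10}$$

Let $\omega$ represent the true parameter. The coordinates of $Y$ are independent with variances at most $\sigma^2$, and
$$\|EY-\mu(\omega)\|\le\kappa\sqrt r/(50\sqrt D)\le\sigma.$$
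By Markov's inequality, (9) with $\alpha=\omega$ and a fixed $\beta$ fails with probability at most $1/18$. For fixed $Y$, it is a polynomial inequality of degree at most $2dR$ in the $2d$ variables $\cos\beta_l,\sin\beta_l$. By (A) and (B), $\omega$ is acceptable except with probability at most
$$4(200dRB)^{2d}e^{-B/128}.$$
This is at most $\rho$ for a suitable $B\le C\log(R/\rho)$.

Choose an acceptable $\alpha$, if there is one, and report the numbers $\psi^\delta(\alpha)$. The choice can be made measurably, since acceptability is a semialgebraic condition on the data and the sines and cosines. When $\omega$ is acceptable, (8) and (10) bound every error by $24\sigma\sqrt{D/r}+\kappa/50\le\kappa$. □

**Estimating all gain rates.** Let $0<\varepsilon\le1/2$ and $\lambda=\log(1/\varepsilon)$. Let $J$ be the least positive integer with $H2^{-J(p-1)}\le\varepsilon/4$. Cycles with $V\ge2^J$ contribute at most $\varepsilon/4$ to $EU$ and to $EV$. For $1\le j\le J$ define
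$$A_j=j\,2^{j(2-p)}\min\{2^j,\sqrt{2^j\lambda}\}^d,\qquad \kappa_j=\frac\varepsilon4\cdot\frac{A_j^{1/3}}{\sum_{i\le J}A_i^{1/3}},$$
and put
$$M(\varepsilon)=\varepsilon^{-2}\Bigl(\sum_{j\le J}A_j^{1/3}\Bigr)^3 .$$

Fix $j$ and put $k=2^j$. Let $Z$ be either $U$ or $V$, multiplied by the indicator of $k/2\le V<k$. Then
$$EZ^2\le\sigma_j^2:=H(k/2)^{2-p},\qquad \sigma_j\ge c\kappa_j .$$
By Assumption 1, $Z$ is determined by the first $k$ transitions, and $0\le Z\le k$. Conditioning on their types puts $E_\theta^\delta Z$ in the form required by Lemma 2.

Both $k$ and $1/\kappa_j$ are at most $\varepsilon^{-C}$. Lemma 2 therefore supplies the approximation required in Lemma 3 with
$$R=\min\{2k,\lceil C\sqrt{k\lambda}\,\rceil\}.$$
Apply Lemma 3 with accuracy $\kappa_j$ and failure probability $\rho2^{-j-1}$. This takes at most $CA_j\kappa_j^{-2}\log(1/\rho)$ cycles.

Adding the estimates over $j$ gives $\hat u^\delta$ and $\hat v^\delta$ within $\varepsilon/2$ of $EU$ and $EV$. Replace $\hat v^\delta$ by $\max(1,\hat v^\delta)$, and let $\hat g^\delta$ be $\hat u^\delta/\hat v^\delta$, truncated to $[0,1]$. Thus at most $CM(\varepsilon)\log(1/\rho)$ cycles using policies in $\Lambda'$ give
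$$P\Bigl\{\sup_{\delta\in\Lambda'}|\hat g^\delta-g^\delta|\le\varepsilon\Bigr\}\ge1-\rho. \tag{11}$$

For a uniform program we can stop the subdivision earlier. Let $J$ instead be the least positive integer with $2^J\ge\lambda$, and let the last range be all of $V\ge2^{J-1}$. The bounds $EZ^2\le\sigma_j^2$ and $\sigma_j\ge c\kappa_j$ still hold. If $\tau$ is the number of transitions in a cycle, uniformity and the Markov property give
$$P(\tau>i\lceil2H\rceil)\le2^{-i}.$$
For the last range, $EZ$ is within $\{HP(\tau>k')\}^{1/2}$ of $E[Z;\,\tau\le k']$, which has order $2k'$. Taking $k'=\lceil C\lambda\rceil$ supplies the approximation with $R\le C2^J$. So (11) holds with this smaller $J$ in the definition of $M$.

It remains to evaluate $M$. We have
$$A_j=\begin{cases} j\,2^{j(2+d-p)}, & 2^j\le\lambda,\\ j\,\lambda^{d/2}\,2^{j(2+d/2-p)}, & 2^j>\lambda.\end{cases}$$
Summation gives, for small $\varepsilon$,
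$$M(\varepsilon)\le\begin{cases}C\lambda^{1+d/2}\,\varepsilon^{-(p+d/2)/(p-1)}, & 2\le p<2+d/2,\\ C\varepsilon^{-2}\lambda^{d+2-p}\log\lambda, & 2+d/2<p<2+d,\\ C\varepsilon^{-2}, & p>2+d.\end{cases} \tag{12}$$
For uniform programs the sum ends near $2^j=\lambda$, so the middle bound holds for all $2\le p<2+d$.

**The cycle-total policy.** First plan for $n$ cycles. Fix $I\ge1$ and put
$$\varepsilon_i=2^{-i},\qquad \rho_i=\tfrac12\,4^{\,i-I},\qquad \Lambda_1=\Lambda .$$
In phase $i\le I$, perform the experiment behind (11) on $\Lambda_i$, with parameters $\varepsilon_i$ and $\rho_i$. Let $\Lambda_{i+1}$ consist of the policies in $\Lambda_i$ whose estimates are within $3\varepsilon_i$ of the supremum of the estimates. After phase $I$ use any survivor. Stop when $n$ cycles have been used.

Suppose phases $1,\dots,i$ are accurate. By induction, the supremum of the gain rates over $\Lambda_{i+1}$ is $g^*$, and every member of $\Lambda_{i+1}$ has gain rate at least $g^*-5\varepsilon_i$. The sets are nested. So if the phases before $i$ are accurate, every policy used from phase $i$ onward has $\ell\le10H\varepsilon_i$, whatever happens later. Decomposing according to the first inaccurate phase, we obtain
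$$E\sum_{m\le n}\ell(\delta_m)\le C\sum_{i\le I}\varepsilon_iM(\varepsilon_i)\log\frac1{\rho_i}+Cn\varepsilon_I+Cn\sum_{i\le I}\rho_i\varepsilon_i .$$
The last sum is at most $\varepsilon_I$. Since $\varepsilon^2M(\varepsilon)$ does not decrease as $\varepsilon$ decreases, $\varepsilon_iM(\varepsilon_i)\le2^{i-I}\varepsilon_IM(\varepsilon_I)$. Hence
$$E\sum_{m\le n}\ell(\delta_m)\le C\varepsilon_I\{M(\varepsilon_I)+n\}.$$

In the three cases of (12), choose $I$ so that $n\varepsilon_I$ is within a factor 2 of
$$n^\gamma(\log n)^{(p-1)\gamma},\qquad \sqrt{n(\log n)^{d+2-p}\log\log n},\qquad \sqrt n,$$
respectively. Then $M(\varepsilon_I)\le Cn$ for large $n$. Restarting with $n$ doubled each time gives the same bounds, up to a constant factor, without knowledge of the horizon. By (4), all the upper bounds for $L$ and $L_u$ follow.

**Estimating the parameters directly.** We first prove that
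$$|g^\delta(\theta)-g^\delta(\theta')|\le2H\,\|\sqrt\theta-\sqrt{\theta'}\|, \tag{13}$$
where square roots are taken coordinatewise. Put $a=\sum_m\sqrt{\theta_m\theta'_m}$. If $a=0$ the inequality is trivial. Otherwise define $\theta''\in\Theta$ by $\theta''_m=\sqrt{\theta_m\theta'_m}/a$.

The law of a complete cycle, including its types, has density $\pi_\theta=\theta_{m_1}\cdots\theta_{m_\tau}$ with respect to a measure not depending on $\theta$. Therefore
$$\int\sqrt{\pi_\theta\pi_{\theta'}}=E_{\theta''}a^\tau\ge1-H(1-a),$$
and so
$$\int(\sqrt{\pi_\theta}-\sqrt{\pi_{\theta'}})^2\le H\|\sqrt\theta-\sqrt{\theta'}\|^2 .$$
The variable $U-g^\delta(\theta)V$ has second moment at most $H$ under both laws. Its two means are 0 and $\{g^\delta(\theta')-g^\delta(\theta)\}v^\delta(\theta')$. The Cauchy–Schwarz inequality now gives (13).

After $i$ cycles, let $\hat\theta$ be the empirical distribution of their first event types. In the next cycle use a policy whose gain rate at $\hat\theta$ is within $1/i$ of the best. We have
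$$E\|\sqrt{\hat\theta}-\sqrt\theta\|^2\le\sum_{m:\,\theta_m>0}\frac{E(\hat\theta_m-\theta_m)^2}{\theta_m}\le\frac di .$$
By (13), $E\ell(\delta_{i+1})\le C/\sqrt i$. By (4), the loss is at most $C\sqrt t$. We collect the results.

**Theorem.** *Let $d\ge1$, $p\ge2$, $H\ge H_0(p)$ and $\gamma=(d+2)/(d+2p)$. For the programs of Section 2 satisfying Assumptions 1 and 2, the following hold.*

(i) *The minimax loss $L(t)$ of cycle-total policies satisfies (1), (2) and (3) for all large $t$. The upper bounds are attained by policies not depending on $t$.*

(ii) *For uniform programs, $L_u(t)$ satisfies the bounds in (2) when $2\le p<2+d$, and those in (3) when $p>2+d$.*

(iii) *If $p<2+d/2$, then for each $\gamma'<\gamma$ there is one denumerable program in which every cycle-total policy has $\sup_\theta[tg^*-E_\theta R(t)]\ge t^{\gamma'}$ for all large $t$.*

(iv) *In every program, some policy that observes the first event type of each cycle has loss at most $C\sqrt t$ for all $\theta$ and all $t\ge1$.*

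## 5. Remarks

The lower bounds apply in particular to the rule of [3], whatever its schedule of forced choices. They are worst-case statements: even in (iii), the unfavorable $\theta$ may depend on $t$. The policy giving the upper bounds uses the known one-step laws, which the rule of [3] does not need. We make no claim that it is computationally efficient.

We have not removed the logarithmic factor in (1) or the iterated logarithm in (2). At the two thresholds the lower bound in (2) still holds. The same summation as in (12) gives the upper bound with $\sqrt{\log\log t}$ replaced by $(\log t)^2$ when $p=2+d/2$, and by $(\log\log t)^2$ when $p=2+d$.

Some restriction on short transitions is necessary. In the first construction of Section 3, take $q=1$ and divide all times and rewards by $k+1$. Every cycle then lasts exactly 2, while $\varepsilon=1/32$ and $K$ is as large as we please. The proof of Lemma 1 gives a worst-case loss of order $t$, already for $d=1$.

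## 6. Examples

(i) *One unknown arrival probability.* Take $d=1$, with an event of type 1 meaning an arrival. The first program of Section 3 asks the decisionmaker to match a capacity to the demand in a rare long production run. With bounded cycle variance alone, the minimax loss from cycle totals is $t^{3/5}$ up to logarithms, while counting arrivals gives $O(\sqrt t)$. The polynomial penalty ends at $p=5/2$, and only a constant factor remains for $p>3$.

(ii) *Service-rate control.* In a slotted queue, let the arrival probability be an unknown point of $[\alpha_0,\alpha_1]$. At each queue length the server chooses between two known completion probabilities, both greater than $\alpha_1$, and earns a known reward in $[0,1]$. Let state 1 be the empty queue, and let $\Lambda$ consist of the policies that use fast service at all but finitely many lengths. The one-step law is a mixture of those for $\alpha_0$ and $\alpha_1$, so $d=1$. The uniformly negative drift gives Assumption 2 for every $p$, with a suitable $H$. By (3), busy-cycle totals suffice for a loss of $O(\sqrt t)$.
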